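# A Pointwise Proof and a Correction of a Practical Predefined-Time Stability Theorem for Multi-Agent Integral Reinforcement Learning

Claude

*Autonomous unpublished manuscript*

**Abstract.** Vu and Doan recently stated that an integral reinforcement learning scheme brings the formation and critic errors of a saturated leader–follower network under attack into explicit residual sets by an assigned deadline. They assume a compact operating region, informative replay data, bounded approximation and adversarial mismatches, and certain gain inequalities. This paper gives a shorter proof in the same setting. One rescaling shows that each value function obeys, pointwise, a two-power inequality of the same form as each critic error. The bounds then follow from one scalar comparison and one sum, without differentiating a moving-window functional. Two examples show that the printed statement is false in general. Its proof drops a positive saddle term, and it applies inside a terminal ball estimates established only outside. The theorem proved here accounts for both effects. Whenever those two steps are valid, it gives every printed conclusion with the printed gains and constants, and the error bounds hold one window earlier.

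## I. Introduction

A formation controller may have to cope with unknown dynamics, bounded actuators, disturbances, and false-data-injection (FDI) attacks at once. Zero-sum games describe this situation through Hamilton–Jacobi–Isaacs (HJI) equations. Nonquadratic input costs produce bounded policies [7], and integral reinforcement learning (IRL) with replayed data learns a value function without knowing the drift [8].

Deadlines are usually certified by a Lyapunov inequality with one sublinear and one superlinear power. Polyakov [9] obtained a uniform settling-time bound from such an inequality. Aldana-López *et al.* [10] found the sharp constant, and Jiménez-Rodríguez *et al.* [11] treated ultimate boundedness in predefined time.

Vu and Doan combined these tools for a single plant [2] and for networks [1], [3]. The subject of this paper is the main result of [1], its Theorem 3. The proof there integrates each value function over a moving window. It derives a differential inequality for that integral from a derivative-limited window lemma and Jensen's inequality, adds the critic energies, and finally converts the integral bound back into a pointwise one. Later papers [4]–[6] keep the moving-window analysis, and no other proof of the theorem is known to the author.

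This paper reverses the order: it bounds the value functions first and averages afterward. The critic error is treated as a bounded input to the state equation, as is customary for input-to-state stable cascades [12], [13]. The critic estimate and the policy-mismatch estimate are those of [1] and are proved again in full. No lemma of [1] is invoked.

The contributions are threefold, all under Assumptions 1–3 and the gain conditions (11) and (15). *First*, the convergence bounds are proved without the window lemma, the integral Jensen step, a composite differential inequality, or a recovery step. A derivative bound is used only in a short supplement on invariance before the deadline (Remark 1). *Second*, the bound $\max\{2L_iT_i,\,2\bar{\mathcal J}/T_i\}$ on the value function becomes $\bar{\mathcal J}/T_i$, and it holds one window earlier. *Third*, the statement is corrected by two constants $\sigma_i$ and $m_i$, which the proof in [1] treats as zero. When they vanish, the printed theorem follows (Corollary 1). Neither can be omitted in general (Section V).

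**Notation:** Norms are Euclidean or induced, $\Gamma$ is the gamma function, and $\lceil s\rfloor^\gamma:=|s|^\gamma\operatorname{sgn}s$. Differential inequalities hold almost everywhere.

## II. Preliminaries and Problem Formulation

### A. Preliminaries

Fix $0<\gamma_1<1<\gamma_2$ and put

$$
\mu=\frac{\gamma_1+1}{2},\quad \nu=\frac{\gamma_2+1}{2},\quad A=\frac{\nu-1}{\nu-\mu},\quad B=1-A,\quad \mathfrak C=\frac{\Gamma(A)\Gamma(B)}{\nu-\mu}.
$$

If $s_1,\dots,s_M\ge0$ have sum $S$, subadditivity and convexity give

$$
\sum_k s_k^\mu\ge S^\mu,\qquad \sum_k s_k^\nu\ge M^{1-\nu}S^\nu. \tag{1}
$$

The following comparison is standard; see [9]–[11].

**Lemma 1 (Scalar comparison).** *Let $\Phi(s)=as^\mu+bs^\nu$ with $a,b>0$. Let $\theta\in(0,1)$, $\Delta\ge0$, and $\bar s=\Phi^{-1}(\Delta/\theta)$. Suppose that $y\ge0$ is absolutely continuous on $[t',t]$ and that $\dot y\le-\Phi(y)+\Delta$ wherever $y>\bar s$. If $(1-\theta)(t-t')a^Ab^B\ge\mathfrak C$, then $y(t)\le\bar s$.*

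*Proof.* Where $y>\bar s$, one has $\dot y\le-(1-\theta)\Phi(y)<0$, so $y$ cannot cross $\bar s$ upward. If $y(t)>\bar s$, then $y>\bar s$ on all of $[t',t]$, and

$$
(1-\theta)(t-t')\le\int_{y(t)}^{y(t')}\frac{ds}{\Phi(s)}<\int_0^\infty\frac{ds}{\Phi(s)}
=\frac{a^{-A}b^{-B}}{\nu-\mu}\int_0^\infty\frac{u^{B-1}}{1+u}\,du=\frac{\mathfrak C}{a^Ab^B},
$$

by the substitution $u=(b/a)s^{\nu-\mu}$ and Euler's beta integral. This contradicts the hypothesis. ∎

### B. Problem Formulation

A leader and $N$ followers evolve in $\mathbb R^n$ according to

$$
\dot x_0=f_0(x_0),\qquad \dot x_i=f_i(x_i)+\mathbf g_i(x_i)(u_{ci}+u_{ai})+\mathbf d_i(x_i)\omega_i .
$$

Here $u_{ci}$ is the control, and $\varpi_i=\operatorname{col}(\omega_i,u_{ai})\in L_2\cap L_\infty$ collects the disturbance and the attack. Let $\mathbf H=[H_{ij}]$ be the graph Laplacian plus the diagonal pinning matrix. Let $\mathcal N_i$ be the neighbor set of follower $i$, and let $\bar{\mathcal N}_i=\mathcal N_i\cup\{i\}$.

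For desired offsets $h_i$, put $e_i=x_i-x_0-h_i$ and $\chi=(\mathbf H\otimes\mathbf I_n)e$. Then

$$
\dot\chi_i=F_i+\mathbf G_iu_{ci}+\mathbf G_{i\mathcal N}u_{c\mathcal N_i}+\sum_{j\in\bar{\mathcal N}_i}\mathbf B_{ij}\varpi_j, \tag{2}
$$

where $u_{c\mathcal N_i}$ stacks the neighbors' controls and

$$
F_i=\sum_jH_{ij}(f_j-f_0-\dot h_j),\quad \mathbf G_i=H_{ii}\mathbf g_i,\quad \mathbf G_{i\mathcal N}=[H_{ij}\mathbf g_j]_{j\in\mathcal N_i},\quad \mathbf B_{ij}=H_{ij}[\mathbf d_j\ \ \mathbf g_j].
$$

**Assumption 1 (Graph and operating region).** The matrix $\mathbf H$ is nonsingular. The closed-loop solution exists for all $t\ge0$, and $\chi_i$ stays in a compact set $\Omega_i$ containing the terminal ball $\mathcal B_i=\{\|\chi_i\|<r_{i,-}\}$, where $r_{i,-}>0$. Along the solution, $\|\mathbf G_i\|\le\bar G_i$, $\|\mathbf G_{i\mathcal N}\|\le\bar G_{i\mathcal N}$, and $\|\mathbf B_{ij}\|\le\bar B_{ij}$.

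Write $\Omega_i^r=\Omega_i\setminus\mathcal B_i$ and $r_{\Omega_i}=\max_{\Omega_i}\|\chi_i\|$.

## III. HJI Formulation and Critic Update

### A. Graphical Game

The running cost of follower $i$ is

$$
r_i=\chi_i^\top\mathbf Q_i\chi_i+\lambda_x\kappa_{i1}\|\chi_i\|^{2\gamma_1}+\lambda_x\kappa_{i2}\|\chi_i\|^{2\nu}
+\sum_{j\in\bar{\mathcal N}_i}\big[\mathcal U_{ij}(u_{cj})-\varpi_j^\top\mathbf T_{ij}\varpi_j\big]. \tag{3}
$$

The scalar weights are positive and the matrices are positive definite. The squared attenuation level of [1] is absorbed into $\mathbf T_{ij}$. The $\mathcal U_{ij}$ are the saturation utilities of [7]. All that is needed here is that they are nonnegative and bounded on the input box.

Let the diagonal matrices $\bar{\mathbf U}_i,\mathbf R_i>0$ hold the actuator limits and input weights. A gradient $p$ determines the policies

$$
\mathsf u_i(p)=-\bar{\mathbf U}_i\tanh\!\big(\tfrac12\mathbf R_i^{-1}\bar{\mathbf U}_i^{-1}\mathbf G_i^\top p\big),\qquad
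\mathsf w_{ij}(p)=\tfrac12\mathbf T_{ij}^{-1}\mathbf B_{ij}^\top p. \tag{4}
$$

The first always respects the actuator limits. They are Lipschitz in $p$, with respective constants

$$
\ell_i=\tfrac12\|\bar{\mathbf U}_i\|\,\|\mathbf R_i^{-1}\bar{\mathbf U}_i^{-1}\|\,\bar G_i,\qquad \ell_{ij}=\tfrac12\|\mathbf T_{ij}^{-1}\|\,\bar B_{ij}.
$$

For the game values $V_i^*$, put $u_{cj}^*=\mathsf u_j(\nabla V_j^*)$ and $\varpi_{ij}^*=\mathsf w_{ij}(\nabla V_i^*)$. Let $X_i^*$ and $r_i^*$ be the right-hand sides of (2) and (3) at these inputs.

**Assumption 2 (Ideal values).** Each $V_i^*\in C^1(\Omega_i)$ is positive definite and solves the HJI equation

$$
\nabla V_i^{*\top}X_i^*+r_i^*=0. \tag{5}
$$

On $\Omega_i^r$, one has $V_i^*\ge\underline\alpha_i(\|\chi_i\|)$ for some $\underline\alpha_i\in\mathcal K_\infty$, and

$$
V_i^*\le\bar c_i\|\chi_i\|^2,\qquad \|\nabla V_i^*\|\le c_{\nabla i}\|\chi_i\|. \tag{6}
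$$

Write $V_i(t)=V_i^*(\chi_i(t))$.

**Definition 1 (Correction constants).** An instant $t$ is *regular* for follower $i$ if (6) holds at $\chi_i(t)$. Let $m_i\ge0$ be any bound for $V_i$ over the nonregular instants. Let $\sigma_i\ge0$ be any number such that, at regular instants,

$$
\sum_{j\in\bar{\mathcal N}_i}\big[\varpi_{ij}^{*\top}\mathbf T_{ij}\varpi_{ij}^*-\mathcal U_{ij}(u_{cj}^*)\big]-\chi_i^\top\mathbf Q_i\chi_i\le\sigma_i. \tag{7}
$$

Only instants from the learning deadline $t_1$ of Section IV onward are considered.

By (4) and (6), one may always take

$$
m_i=\sup_{\mathcal B_i}V_i^*,\qquad
\sigma_i=r_{\Omega_i}^2\max\Big\{0,\ \tfrac12c_{\nabla i}^2\sum_{j\in\bar{\mathcal N}_i}\bar B_{ij}\ell_{ij}-\lambda_{\min}(\mathbf Q_i)\Big\}.
$$

The positive terms in (7) appear in [1, Eq. (27)] but are missing from the stability analysis there. The single-plant paper [2, Remark 4] does retain a constant for them.

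### B. Integral Residual and Critic Update

The critic is $\hat V_i=\hat W_i^\top\phi_i(\chi_i)$, with a $C^1$ basis $\phi_i$. The applied control is $u_{ci}=\mathsf u_i(\nabla\hat V_i)$. Put $\hat\varpi_{ij}=\mathsf w_{ij}(\nabla\hat V_i)$, and let $\hat r_i$ be (3) evaluated at the applied controls and at $\hat\varpi_{ij}$.

Follower $i$ uses windows of length $T_i>0$. The index $k=0$ denotes the current window $[t-T_i,t]$, and $k=1,\dots,M_i$ denote recorded windows. With $\Delta\phi_{ik}$ the increment of $\phi_i$ over window $k$, define

$$
\psi_{ik}=\frac{\Delta\phi_{ik}}{1+\|\Delta\phi_{ik}\|^2},\qquad
\delta_{ik}=\hat W_i^\top\psi_{ik}+\frac{\int_{\text{window }k}\hat r_i\,d\tau}{1+\|\Delta\phi_{ik}\|^2}. \tag{8}
$$

The residuals are normalized as in [1, Sec. IV-A]. With positive gains, the update is

$$
\dot{\hat W}_i=-\alpha_i\sum_{l=1}^2\Big(k_{il}\,\psi_{i0}\lceil\delta_{i0}\rfloor^{\gamma_l}+k_{il}^r\sum_{k=1}^{M_i}\psi_{ik}\lceil\delta_{ik}\rfloor^{\gamma_l}\Big). \tag{9}
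$$

Let $W_i^*$ be the constant ideal weight and $\widetilde W_i=W_i^*-\hat W_i$.

**Assumption 3 (Informativity and mismatch).** From a time $T_E\le\bar T_E$ onward, the stacks are retained and $\sum_{k=1}^{M_i}\psi_{ik}\psi_{ik}^\top\ge\varsigma_i^2\mathbf I$ with $\varsigma_i>0$. Along the solution,

$$
\|\nabla\phi_i\|\le\bar\phi_i,\qquad \|\nabla V_i^*-\nabla\phi_i^\top W_i^*\|\le\bar\varepsilon_i,\qquad \|\varpi_j-\hat\varpi_{ij}\|\le\bar\varpi_{ij}.
$$

In [1], $\bar\phi_i$ and $\bar\varepsilon_i$ are maxima over $\Omega_i^r$ but are used at all times. If $\chi_i$ enters $\mathcal B_i$, they must hold there too, because follower $i$ still drives its neighbors. Maxima over $\Omega_i$ always suffice.

Define $\eta_{ik}=\delta_{ik}+\widetilde W_i^\top\psi_{ik}$. Since $\varpi_j$ is bounded, so are $\hat\varpi_{ij}$ and $\hat r_i$. Hence (8) gives $|\eta_{ik}|\le\|W_i^*\|/2+T_i\sup|\hat r_i|<\infty$. Let $\bar\eta_i\ge0$ be any uniform bound on the $|\eta_{ik}|$. It is denoted by $\epsilon_{H_im}$ in [1].

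## IV. Stability Analysis

Let $T_{\max}=\max_iT_i$. Split the deadline as $T_p=\bar T_E+T_W+T_X+T_{\max}$ with $T_W,T_X>0$, and fix $\theta_W,\theta_J\in(0,1)$. Put

$$
t_1=T_E+T_W,\qquad t_2=t_1+T_X\le T_p-T_{\max}.
$$

### A. Predefined-Time Critic Bound

Let $w_i=\|\widetilde W_i\|^2/(2\alpha_i)$ and $\Psi_i(s)=h_{i1}s^\mu+h_{i2}s^\nu$, where

$$
\begin{gathered}
h_{i1}=k_{i1}^r(\alpha_i\varsigma_i^2/2)^\mu,\qquad h_{i2}=k_{i2}^rM_i^{1-\nu}(\alpha_i\varsigma_i^2/2)^\nu,\\
\Delta_{W_i}=\sum_{l=1}^2(1+2\cdot3^{\gamma_l})(k_{il}+M_ik_{il}^r)\,\bar\eta_i^{\gamma_l+1}.
\end{gathered} \tag{10}
$$

The first gain condition is

$$
(1-\theta_W)\,T_W\,h_{i1}^Ah_{i2}^B\ge\mathfrak C,\qquad i=1,\dots,N. \tag{11}
$$

**Lemma 2 (Critic estimate, after [1]).** *Under Assumptions 1–3,*

$$
\dot w_i\le-\Psi_i(w_i)+\Delta_{W_i},\qquad t\ge T_E. \tag{12}
$$

*If (11) holds, then $\|\widetilde W_i\|\le\bar W_{c,i}:=\big(2\alpha_i\Psi_i^{-1}(\Delta_{W_i}/\theta_W)\big)^{1/2}$ for $t\ge t_1$.*

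*Proof.* For real $z,\eta$ and $\gamma>0$,

$$
z\lceil\eta-z\rfloor^\gamma\le-|z/2|^{\gamma+1}+(1+2\cdot3^\gamma)|\eta|^{\gamma+1}. \tag{13}
$$

Indeed, if $|z|\ge2|\eta|$, the left side is at most $-|z|\,|z/2|^\gamma$. Otherwise it is at most $2|\eta|(3|\eta|)^\gamma$, and $|z/2|\le|\eta|$.

Put $z_k=\widetilde W_i^\top\psi_{ik}$, so that $\delta_{ik}=\eta_{ik}-z_k$. By (9), $\dot w_i$ is the sum of the terms $z_k\lceil\eta_{ik}-z_k\rfloor^{\gamma_l}$, weighted by $k_{il}$ for $k=0$ and by $k_{il}^r$ otherwise. Applying (13) and dropping the negative terms with $k=0$ gives

$$
\dot w_i\le-k_{i1}^r\sum_{k=1}^{M_i}(z_k^2/4)^\mu-k_{i2}^r\sum_{k=1}^{M_i}(z_k^2/4)^\nu+\Delta_{W_i}.
$$

Since $\sum_{k\ge1}z_k^2/4\ge\alpha_i\varsigma_i^2w_i/2$, (1) yields (12). Lemma 1 on $[T_E,t]$ gives the last claim. ∎

### B. Predefined-Time Closed-Loop Bound

Choose any $K_i\ge\bar c_ir_{\Omega_i}^2/T_i$. Let $\Phi_i(s)=a_is^\mu+b_is^\nu$, and define

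$$
\begin{gathered}
a_i=\lambda_x\kappa_{i1}\bar c_i^{-\gamma_1}K_i^{\mu-1},\qquad b_i=\lambda_x\kappa_{i2}\bar c_i^{-\nu}T_i^{1-\nu},\\
C_1=\min_i\min\{a_i,h_{i1}\},\qquad C_2=(2N)^{1-\nu}\min_i\min\{b_i,h_{i2}\}.
\end{gathered} \tag{14}
$$

The second gain condition is

$$
(1-\theta_J)\,T_X\min\{C_1,C_2\}\ge\mathfrak C. \tag{15}
$$

To collect the mismatch constants, put, for $v\in\mathbb R^N_{\ge0}$,

$$
E_i(v)=\Big(\bar G_i\ell_i+\sum_{j\in\bar{\mathcal N}_i}\bar B_{ij}\ell_{ij}\Big)v_i+\bar G_{i\mathcal N}\Big(\sum_{j\in\mathcal N_i}\ell_j^2v_j^2\Big)^{1/2}.
$$

Let $\bar W_c=(\sum_i\bar W_{c,i}^2)^{1/2}$ and $D_i=c_{W_i}\bar W_c+c_{0_i}$, where

$$
c_{W_i}=c_{\nabla i}r_{\Omega_i}E_i(\bar\phi),\qquad
c_{0_i}=c_{\nabla i}r_{\Omega_i}\Big(E_i(\bar\varepsilon)+\sum_{j\in\bar{\mathcal N}_i}\bar B_{ij}\bar\varpi_{ij}\Big). \tag{16}
$$

Choose any

$$
\Delta_{I_i}\ge\max\{T_i(D_i+\sigma_i),\ \theta_J\Phi_i(T_im_i)\}. \tag{17}
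$$

Put $\Delta_J=\sum_i(\Delta_{I_i}+\Delta_{W_i})$, and let $\bar{\mathcal J}\ge0$ be the unique solution of $C_1\bar{\mathcal J}^\mu+C_2\bar{\mathcal J}^\nu=\Delta_J/\theta_J$. The functional of [1] is

$$
\mathcal J=\sum_{i=1}^N(\mathcal I_i+w_i),\qquad \mathcal I_i(t)=\int_{t-T_i}^tV_i(\tau)\,d\tau .
$$

**Theorem 1 (Practical predefined-time stability).** *Suppose that Assumptions 1–3, (11), and (15) hold.*

*(i) For all $t\ge T_p$, one has $\mathcal J(t)\le\bar{\mathcal J}$.*

*(ii) For all $t\ge T_p-T_{\max}$,*

$$
\|\chi_i\|\le r_{\chi_i}:=\max\{r_{i,-},\,\underline\alpha_i^{-1}(\bar{\mathcal J}/T_i)\},\qquad
\|e\|\le\|\mathbf H^{-1}\|\Big(\sum_ir_{\chi_i}^2\Big)^{1/2},
$$

$$
\|\widetilde W_i\|\le\min\big\{\bar W_{c,i},\,(2\alpha_i\bar{\mathcal J})^{1/2}\big\}.
$$

*(iii) Suppose also that $\bar\eta_i=\bar\varepsilon_i=\bar\varpi_{ij}=\sigma_i=0$ for all $i,j$. Then $\widetilde W_i=0$ for $t\ge t_1$, each $\chi_i$ visits $\mathcal B_i$ during $[t_1,t_2]$, and $V_i\le m_i$ for $t\ge t_2$.*

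*Proof.* **Step 1: a pointwise inequality.** Let $t\ge t_1$ be regular for follower $i$. Lemma 2 gives $\|\nabla V_j^*-\nabla\hat V_j\|\le\bar\phi_j\bar W_c+\bar\varepsilon_j$ for every $j$. The drift cancels in $\dot\chi_i-X_i^*$. Split $\varpi_j-\varpi_{ij}^*$ at $\hat\varpi_{ij}$ and use the Lipschitz constants of (4) to obtain

$$
\|\dot\chi_i-X_i^*\|\le\bar W_cE_i(\bar\phi)+E_i(\bar\varepsilon)+\sum_{j\in\bar{\mathcal N}_i}\bar B_{ij}\bar\varpi_{ij}.
$$

By (5) and (6), $\dot V_i=-r_i^*+\nabla V_i^{*\top}(\dot\chi_i-X_i^*)\le-r_i^*+D_i$. Then (3), (6), and (7) give

$$
\dot V_i\le-\lambda_x\kappa_{i1}(V_i/\bar c_i)^{\gamma_1}-\lambda_x\kappa_{i2}(V_i/\bar c_i)^\nu+D_i+\sigma_i. \tag{18}
$$

Now set $y_i=T_iV_i$. Since $V_i\le\bar c_ir_{\Omega_i}^2\le K_iT_i$ and $\gamma_1-\mu=\mu-1<0$,

$$
T_iV_i^{\gamma_1}\ge T_i(K_iT_i)^{\mu-1}V_i^\mu=K_i^{\mu-1}y_i^\mu .
$$

Multiplying (18) by $T_i$ therefore yields

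$$
\dot y_i\le-\Phi_i(y_i)+T_i(D_i+\sigma_i). \tag{19}
$$

**Step 2: scalar comparison.** Put $\bar y_i=\Phi_i^{-1}(\Delta_{I_i}/\theta_J)$ and $\bar w_i=\Psi_i^{-1}(\Delta_{W_i}/\theta_J)$. By (17), $\bar y_i\ge T_im_i$. Thus every instant $t\ge t_1$ with $y_i>\bar y_i$ is regular, and there $\dot y_i\le-\Phi_i(y_i)+\Delta_{I_i}$. All coefficients of $\Phi_i$ and $\Psi_i$ are at least $\min\{C_1,C_2\}$. By (12), (15), and Lemma 1 on $[t_1,t]$,

$$
y_i(t)\le\bar y_i,\qquad w_i(t)\le\bar w_i,\qquad t\ge t_2. \tag{20}
$$

**Step 3: summation.** Apply (1) to the $2N$ numbers $\bar y_i,\bar w_i$, whose sum is denoted by $S$:

$$
C_1S^\mu+C_2S^\nu\le\sum_i\big[\Phi_i(\bar y_i)+\Psi_i(\bar w_i)\big]=\Delta_J/\theta_J .
$$

Hence $S\le\bar{\mathcal J}$. For $t\ge T_p$, $\mathcal I_i(t)$ is the mean of $y_i$ over a window contained in $[t_2,\infty)$. So $\mathcal J(t)\le S$, which proves (i).

For $t\ge t_2$, (20) gives $V_i\le\bar{\mathcal J}/T_i$ and $w_i\le\bar{\mathcal J}$. Either $\chi_i\in\mathcal B_i$ or $\underline\alpha_i(\|\chi_i\|)\le V_i$. Together with $e=(\mathbf H^{-1}\otimes\mathbf I_n)\chi$ and Lemma 2, this proves (ii).

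In case (iii), $\Delta_{W_i}=\bar W_c=D_i=0$, so $\widetilde W_i=0$ from $t_1$ onward. Taking equality in (17) gives $\bar y_i=T_im_i$, and (20) becomes $V_i\le m_i$. If $\chi_i$ avoided $\mathcal B_i$ on $[t_1,t_2]$, then (19) would hold on that whole interval. Lemma 1 with $\Delta=0$ would give $\chi_i(t_2)=0$, a contradiction. ∎

### C. Recovery of the Printed Statement

Let $L_i$ bound $|\dot V_i|$ for $t\ge t_1$, and let $b_{i1},b_{i2}>0$ be arbitrary. Theorem 3 of [1] uses the values

$$
\begin{aligned}
K_i&=\max\{4L_i,\ 16\bar c_ir_{\Omega_i}^2/T_i\},\\
\Delta_{I_i}&=T_ic_{0_i}+T_i\sum_{l=1}^2\Big[b_{il}\bar W_c^{\gamma_l+1}+\max_{s\ge0}\big(\tfrac12c_{W_i}s-b_{il}s^{\gamma_l+1}\big)\Big].
\end{aligned} \tag{21}
$$

With these values, $K_i^{\mu-1}$ is its window constant $\rho_{i,T}$, and the maxima over $s$ are its Young remainders. Condition (11) is its requirement $\alpha_{c,i}\ge\alpha_{W,i}$. Condition (15) combines its requirement on $\lambda_x$ with $\alpha_{c,i}\ge\alpha_{X,i}$. The numbers $C_1$, $C_2$, and $\bar{\mathcal J}$ are the same as there.

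For $t\ge T_p$, the printed theorem asserts:

- **(P1)** $\mathcal J$ lies in the forward-invariant set $[0,\bar{\mathcal J}]$.
- **(P2)** The bounds in (ii) hold with $\bar{\mathcal J}/T_i$ replaced by $\max\{2L_iT_i,2\bar{\mathcal J}/T_i\}$.
- **(P3)** If all $\bar\eta_i,\bar\varepsilon_i,\bar\varpi_{ij}$ vanish, then $\widetilde W_i=0$, $\|\chi\|\le r_{\chi,-}:=(\sum_ir_{i,-}^2)^{1/2}$, and $\|e\|\le\|\mathbf H^{-1}\|r_{\chi,-}$.

**Corollary 1.** *Suppose that Assumptions 1–3, (11), and (15) hold with the constants (21). If $\sigma_i=m_i=0$ for all $i$, then (P1)–(P3) hold.*

*Proof.* Taking $s=\bar W_c$ in (21) gives $\Delta_{I_i}\ge T_iD_i$, so (17) holds. Apply Theorem 1. ∎

The same proof allows $m_i>0$, still with $\sigma_i=0$. The bounds in (P1) and (P2) hold whenever $\theta_J\Phi_i(T_im_i)\le\Delta_{I_i}$ for all $i$. Statement (P3) holds whenever $\{V_i^*\le m_i\}\subset\overline{\mathcal B}_i$ for all $i$. This can be arranged, for instance, when each closed terminal ball is a sublevel set of $V_i^*$.

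**Remark 1 (Invariance before the deadline).** Theorem 1 keeps $\mathcal J$ in $[0,\bar{\mathcal J}]$ from $T_p$ onward. The proof in [1] argues for invariance from $t_1+T_{\max}$ onward. This also holds under the hypotheses of Corollary 1, by a short form of its window argument.

Since $m_i=0$ and $\nabla V_i^*(0)=0$, every instant $t\ge t_1$ is regular. Let $t\ge t_1+T_{\max}$. Integrating $|\tfrac{d}{d\tau}V_i^2|\le2L_iV_i$ from a minimum point in the window $[t-T_i,t]$, as in the classical proof of Agmon's inequality, gives

$$
V_i^2\le(\min V_i)^2+2L_i\mathcal I_i\le\big(\bar c_ir_{\Omega_i}^2/T_i+2L_i\big)\mathcal I_i\le K_i\mathcal I_i
$$

on that window. As $\gamma_1=1+2(\mu-1)$, it follows that $\int V_i^{\gamma_1}\ge K_i^{\mu-1}\mathcal I_i^\mu$. Jensen's inequality gives $\int V_i^\nu\ge T_i^{1-\nu}\mathcal I_i^\nu$. Integrating (18) over the window yields $\dot{\mathcal I}_i\le-\Phi_i(\mathcal I_i)+\Delta_{I_i}$. By (12) and (1), $\dot{\mathcal J}\le-C_1\mathcal J^\mu-C_2\mathcal J^\nu+\Delta_J$, which is negative whenever $\mathcal J>\bar{\mathcal J}$. Theorem 1 does not use this remark.

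### D. Discussion

In [1], the window lemma raises the exponent $\gamma_1$ to $\mu$. Step 1 shows that boundedness of $V_i$ already does so, with a better coefficient. Taking $K_i=\bar c_ir_{\Omega_i}^2/T_i$ removes $L_i$ from the gain conditions as well as from the radii.

Two limitations of [1] remain. Confinement to $\Omega_i$ is assumed. Also, $\bar c_i$ depends on $\lambda_x$ through $V_i^*$, so (15) is a condition to be verified. It is not claimed that every deadline is feasible.

## V. Counterexamples

### A. Setup

Both examples have $N=1$, $\mathbf H=1$, and $x_0=h_1=0$, so that $\chi=e=x$. Take $\mathbf g=0$, $u_a=0$, $r_-=1/2$, $\gamma_1=3/4$, $\gamma_2=2$, and unit cost weights. The state cost is

$$
Q(x)=\|x\|^{3/2}+\|x\|^2+\|x\|^3 .
$$

The critic has one basis function and records the window $[0,T_1]$, so $T_E=\bar T_E=T_1$. Use the constants (21) with $T_W=T_X$. Once $T_1$, $\bar c$, and $L$ are fixed, the state part of (15) holds for all large $T_p$. The remaining gain conditions then hold for large $\alpha$, which does not affect $x$.

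### B. The Saddle Term Cannot Be Omitted

On $\Omega=[-1,1]$, with $0<\beta<3$, consider

$$
\dot x=-\tfrac23x\big(1+|x|^{1/2}+(1+\beta)|x|^{3/2}\big)+\tfrac43\sqrt\beta\,x\,\omega .
$$

For $V=|x|^{3/2}$ and $\omega^*=\sqrt\beta\,|x|^{3/2}$, direct calculation gives

$$
\dot V+Q-\omega^2=-(\omega-\omega^*)^2 .
$$

Under $\omega=\omega^*$, one has $\dot V=-Q+\beta|x|^3\le-(1-\beta/3)Q$ on $\Omega$. Hence $x\to0$, $\omega\in L_2\cap L_\infty$, and $V$ is the game value. The constants $\bar c=\sqrt2$ and $L=3$ serve for every $\beta$, so $T_p$ can be fixed independently of $\beta$.

Take $x(0)=1$, $\omega=\omega^*$, the radial basis $\phi=V$, and $\hat W\equiv W^*=1$. All residuals and mismatches vanish, so (P3) asserts $|x(T_p)|\le1/2$. At $\beta=3$, however, $x=1$ is an equilibrium of the closed loop. By continuous dependence, $x(T_p)\to1$ as $\beta\uparrow3$. Thus (P3) fails for $\beta$ near $3$, along a trajectory that has not yet met the terminal ball.

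### C. The Terminal-Ball Term Cannot Be Omitted

Let $\Omega=[-1,1]^2$ and $\mathbf d=0$, so that $\sigma=c_W=c_0=0$. Choose a smooth $\zeta:\mathbb R\to[0,1]$ that equals $1$ on $[\mathrm e^{-2},\mathrm e^{-1}]$ and vanishes outside $[\mathrm e^{-3},1]$. For $x=(\xi_1,\xi_2)$ and $\tau>0$, consider

$$
\dot\xi_1=-\xi_1,\qquad \dot\xi_2=-\xi_2+\zeta(\mathrm e^{\tau}\xi_1).
$$

The square is invariant, and the forcing acts for at most three time units. Hence $\int_0^\infty\|x\|\,dt\le5$. Since $Q\le5\|x\|$ on $\Omega$, the value $V^*=\int_0^\infty Q\,dt$ is positive definite and at most $25$. It is $C^1$, because $Q$ is $C^1$ and the derivative of the flow decays exponentially.

A solution starting in $\Omega^r$ has speed at most $3$, so $Q\ge1/16$ for at least $1/12$ time units. Thus $V^*\ge1/192$ on $\Omega^r$. Also $|\dot V^*|=Q\le8$. Consequently,

$$
\bar c=100,\qquad L=8,\qquad \underline\alpha(s)=s^2/384
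$$

serve for every $\tau$.

Choose $T_1$ with $2LT_1\le\underline\alpha(1/2)$, then choose $T_p$, and then set $\tau=T_p$. Take $x(0)=(1,0)$ and the Gaussian basis $\phi=\exp(-\|x\|^2)$. The stack is informative because $\|x\|$ strictly decreases on $[0,T_1]$.

Now shrink $k_l$, $k_l^r$, and the parameters $b_{il}$ of (21) by a common factor, raising $\alpha$ to preserve (11) and (15). This leaves $x$, $\bar\eta$, and $\bar W_c$ unchanged, while $\Delta_J\to0$ and hence $\bar{\mathcal J}\to0$. Eventually $\bar{\mathcal J}<\mathcal I(T_p)$, so (P1) fails. The radius in (P2) eventually equals $1/2$. But the forcing equals $1$ on $[T_p+1,T_p+2]$, so

$$
\xi_2(T_p+2)\ge1-\mathrm e^{-1}>1/2,
$$

and (P2) fails too. If the nonradial basis $\phi=V^*$ is used instead, all residuals vanish and the same trajectory violates (P3).

## VI. Conclusion

Under the operating-region, informativity, mismatch, and gain hypotheses stated above, practical predefined-time stability of the learned network reduces to $2N$ scalar inequalities of one form. A single comparison lemma bounds each of them, and the window functional is then bounded by averaging and summation. The statement printed in [1] is recovered when the two correction constants vanish, and the examples show that neither can be dropped in general.

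## References

[1] T. D. Vu and M. Doan, "Predefined-time integral reinforcement learning for saturated unknown nonlinear multi-agent systems under FDI attacks and disturbances," arXiv:2609.14075, 2026.

[2] T. D. Vu and M. Doan, "Predefined-time resilient integral reinforcement learning for input-constrained unknown nonlinear systems under FDI attacks and disturbances: A fully data-driven approach," arXiv:2609.11815, 2026.

[3] T. D. Vu and M. Doan, "Fixed-time integral reinforcement learning for saturated nonlinear multi-agent systems under FDI attacks," arXiv:2609.06163, 2026.

[4] T. D. Vu, "Predefined-time integral reinforcement learning for unknown nonlinear systems via inverse-optimal design," arXiv:2610.12103, 2026.

[5] T. D. Vu, "Fixed-time integral reinforcement learning for unknown nonlinear systems via inverse-optimal design," arXiv:2611.41568, 2026.

[6] T. D. Vu, "Safety-critical Koopman-MPC-initialized practical fixed-time integral reinforcement learning for unknown nonlinear systems," arXiv:2611.41546, 2026.

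[7] M. Abu-Khalaf and F. L. Lewis, "Nearly optimal control laws for nonlinear systems with saturating actuators using a neural network HJB approach," *Automatica*, vol. 41, no. 5, 2005.

[8] H. Modares, F. L. Lewis, and M.-B. Naghibi-Sistani, "Integral reinforcement learning and experience replay for adaptive optimal control of partially-unknown constrained-input continuous-time systems," *Automatica*, vol. 50, no. 1, 2014.

[9] A. Polyakov, "Nonlinear feedback design for fixed-time stabilization of linear control systems," *IEEE Trans. Autom. Control*, vol. 57, no. 8, 2012.

[10] R. Aldana-López, D. Gómez-Gutiérrez, E. Jiménez-Rodríguez, J. D. Sánchez-Torres, and M. Defoort, "Enhancing the settling time estimation of a class of fixed-time stable systems," *Int. J. Robust Nonlinear Control*, 2019, doi:10.1002/rnc.4600.

[11] E. Jiménez-Rodríguez, A. J. Muñoz-Vázquez, J. D. Sánchez-Torres, M. Defoort, and A. G. Loukianov, "A Lyapunov-like characterization of predefined-time stability," *IEEE Trans. Autom. Control*, vol. 65, no. 11, 2020.

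[12] E. D. Sontag, "Smooth stabilization implies coprime factorization," *IEEE Trans. Autom. Control*, vol. 34, no. 4, 1989.

[13] F. Lopez-Ramirez, D. Efimov, A. Polyakov, and W. Perruquetti, "Finite-time and fixed-time input-to-state stability: Explicit and implicit approaches," *Syst. Control Lett.*, vol. 144, 2020.
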